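# AGGREGATION FROM PAIR AGGREGATES: THE EXACT PRICE AND A CONSTANT-FACTOR REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether squared-loss aggregation of $M$ predictors reduces to aggregation of two. An arbitrary routine is run on every pair of a dictionary and returns one mixing weight per pair, with excess risk at most $\varepsilon$. From these weights and the distances between predictors, a convex program produces a mixture with excess risk at most $(M-1)\varepsilon$. The factor $M-1$ is optimal for every $M$, and a linear loss occurs even for a rate-optimal pair routine in Gaussian regression. A small change to the queries removes the loss. If each pair is first contracted halfway toward its midpoint, a second rule attains $16\varepsilon$ for every $M$. With distances known only to within $\ell$, it attains $32\varepsilon+20\ell^2$. For any contraction factor $\lambda$, the optimal price has order $\lambda^{-1}\min\{M-1,(1-\lambda)^{-1}\}$. Both rules are deterministic and use neither $\varepsilon$ nor an estimate of any risk difference. They therefore extend two-predictor guarantees to whole dictionaries in any statistical experiment.

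## 1 INTRODUCTION

Suppose we have a reliable way to combine two regression models. It may correct for covariate shift, tolerate corrupted labels, or use prior knowledge about a region where no labels exist. We are now handed $M$ models. Must the statistical work be redone, or can we run the method on pairs and combine its answers?

The question is prompted by Anonymous (2026), who controls aggregation under covariate shift through an overlap coefficient $\Gamma_{\mathcal F}$ involving only the original pairs of the dictionary. That paper also explains why a knockout tournament is unsatisfactory. A knockout loses only a factor $\lceil\log_2M\rceil$, but its later rounds compare mixtures. Their overlap coefficient can be arbitrarily large while $\Gamma_{\mathcal F}\le2$ (Proposition 2 there). We therefore allow queries only along the original directions $f_i-f_j$.

Let $p_{ij}$ be the weight that the routine gives to $f_i$ against $f_j$, so that $p_{ij}+p_{ji}=1$. Write $R_i$ for the risk of $f_i$ and $D_{ij}$ for the squared distance. The guarantee for the pair says

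$$p_{ij}(R_i-R_j)\le p_{ij}p_{ji}D_{ij}+\varepsilon, \tag{1}$$

together with the same inequality for $(j,i)$. **A good mixing weight may say very little about the risk difference.** Even for $\varepsilon=0$, it leaves an interval of length at least $D_{ij}$. For $p_{ij}=0$ it gives no upper bound at all, and such one-sided answers can form cycles.

These answers nevertheless suffice. We certify a mixture by transporting its mass to each possible oracle along the inequalities (1). A fixed-point argument shows that one mixture admits all $M$ certificates, with each non-oracle predictor charged at most one pair error. The resulting factor $M-1$ cannot be lowered, because a dictionary may require $M-1$ separate hedges whose costs add.

The loss arises because (1) lets the routine spend all the curvature of the pair. Querying the quarter points $(3f_i+f_j)/4$ and $(f_i+3f_j)/4$ keeps half of it in reserve. This changes neither the direction nor the overlap coefficient of the pair, and it lowers the factor to $16$. More generally, let $C(M,\lambda)$ be the best factor when pairs are contracted to a fraction $\lambda$ of their length. We prove

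$$C(M,1)=M-1,\qquad \frac16\min\Big\{M-1,\frac1{1-\lambda}\Big\}\le\lambda\,C(M,\lambda)\le\min\Big\{M-1,\frac4{1-\lambda}\Big\}. \tag{2}$$

## 2 RELATED WORK

The optimal rate of model-selection aggregation is due to Tsybakov (2003). It is attained in deviation by the star estimator (Audibert, 2007) and by Q-aggregation (Dai et al., 2012; Lecué & Rigollet, 2014). Mourtada et al. (2022) treat weak moments, and Høgsgaard et al. (2026) show that Q-aggregation combines optimal tails with exponential pointwise rates. These procedures evaluate particular statistics of the sample. The idea of reserving part of the curvature comes from Q-aggregation. Contraction imposes it on a routine whose internals are unavailable.

The closest result is that of Anonymous (2026). Its deterministic step starts from estimates satisfying $|T_{ij}-(R_i-R_j)|\le a\sqrt{D_{ij}}$ and solves a variational inequality (VI) that tolerates cycles. With known distances, such estimates give pair weights with $\varepsilon\le a^2/4$ (Appendix B), whereas pair weights give no such estimates. Our hypothesis is thus strictly weaker. Inserting $T_{ij}=(p_{ji}-\frac12)D_{ij}$ into that VI and using (1) gives the factor $1/\min_{i,j}p_{ij}$, which is infinite as soon as one pair has an outright winner. Our second rule uses this VI as a subroutine. We know of no earlier reduction that accepts arbitrary aggregates of the original pairs.

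Selection from pairwise tests has a long history; see Goldenshluger (2009) and Juditsky & Nemirovski (2021). Pairwise coupling (Hastie & Tibshirani, 1998) and error-correcting tournaments (Beygelzimer et al., 2009) reduce multiclass prediction to binary prediction. When each comparison selects a winner up to error $\varepsilon$, a king of the tournament has error at most $2\varepsilon$ (Ajtai et al., 2016). Selection cannot attain fast aggregation rates, but we borrow this two-step argument, with kings replaced by the quasi-kernels of Chvátal & Lovász (1974). Flows have also served as certificates for voting rules (Kempe, 2020).

## 3 SETUP AND PAIR REGRET

Let $\mathcal F=\{f_1,\dots,f_M\}$, $M\ge2$, lie in a real Hilbert space. The risk is $R(g)=\|g-\mu\|^2$ up to an additive constant, where the target $\mu$ is unknown. In regression with target input law $Q$, the space is $L_2(Q)$ and $\mu$ is the conditional mean. Put $R_i=R(f_i)$, $R_*=\min_iR_i$, $d_{ij}=\|f_i-f_j\|$ and $D_{ij}=d_{ij}^2$. We call $R(g)-R_*$ the regret of $g$. For $\beta$ in the simplex $\Delta_M$, the mixture $f_\beta=\sum_i\beta_if_i$ satisfies

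$$R(f_\beta)=\sum_i\beta_iR_i-V(\beta),\qquad V(\beta)=\tfrac12\beta^\top D\beta=\sum_i\beta_i\|f_i\|^2-\|f_\beta\|^2. \tag{3}$$

Fix $0<\lambda\le1$. The contracted pair consists of $f^\lambda_{ij}=\frac{1+\lambda}2f_i+\frac{1-\lambda}2f_j$ and $f^\lambda_{ji}$. A *table* is a matrix $p\in[0,1]^{M\times M}$ with $p_{ij}+p_{ji}=1$. It defines the pair aggregates $g_{ij}=p_{ij}f^\lambda_{ij}+p_{ji}f^\lambda_{ji}$. The contracted pair has risk difference $\lambda(R_i-R_j)$ and squared length $\lambda^2D_{ij}$. Hence

$$e_{ij}:=R(g_{ij})-R(f^\lambda_{ji})=\lambda p_{ij}\,(R_i-R_j-\lambda p_{ji}D_{ij}). \tag{4}$$

The regret of $g_{ij}$ within its pair is $\max\{e_{ij},e_{ji}\}$. Put $\varepsilon=\max_{i,j}e_{ij}$, which is nonnegative because $e_{ii}=0$.

A *reduction* maps $(\mathcal F,p)$ to a predictor $\widehat g$, not necessarily a mixture. The price $C(M,\lambda)$ is the infimum of the constants $C$ for which some reduction guarantees $R(\widehat g)-R_*\le C\varepsilon$ for all dictionaries of size $M$, all tables and all targets.

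We use one standard fact. For continuous $\psi=(\psi_1,\dots,\psi_M):\Delta_M\to\mathbb R^M$, there is a $\beta$ with

$$\psi_i(\beta)=\max_j\psi_j(\beta)\quad\text{whenever }\beta_i>0. \tag{5}$$

Indeed, Brouwer's theorem gives a fixed point of $\beta\mapsto\operatorname{Proj}_{\Delta_M}(\beta+\psi(\beta))$, and there $\max_j\psi_j(\beta)\le\sum_i\beta_i\psi_i(\beta)$.

## 4 TWO REDUCTIONS TO PAIRS

### 4.1 ROUTINGS AND THEIR CONVEX PROGRAM

Give the arc $i\to k$ the unit cost $c_{ik}=p_{ki}D_{ik}$. Since $c_{ik}+c_{ki}=D_{ik}$,

$$\sum_{i,k}\beta_i\beta_kc_{ik}=V(\beta). \tag{6}$$

A *routing of $\beta$ to $j$* is a nonnegative matrix $y$, with zero diagonal and zero $j$-th row, whose flow $x_{ik}=p_{ik}y_{ik}$ satisfies

$$\sum_ky_{ik}\le1,\qquad \sum_kx_{ik}=\beta_i+\sum_kx_{ki}\qquad(i\ne j). \tag{7}$$

Its cost is $\operatorname{cost}(y)=\sum_{i,k}c_{ik}x_{ik}$. The entry $y_{ik}$ is the multiplier placed on the guarantee for $(i,k)$, and each predictor has a budget of one. The first rule solves

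$$\begin{aligned}\text{minimize}\quad&t-V(\beta)\\ \text{subject to}\quad&\beta\in\Delta_M,\quad y^j\text{ routes }\beta\text{ to }j,\quad\operatorname{cost}(y^j)\le t\quad(1\le j\le M).\end{aligned} \tag{8}$$

The constraints are linear, and $V$ is concave on the simplex by (3). Thus (8) is a convex quadratic program with $O(M^3)$ variables.

**Theorem 1 (Aggregation from original pairs).** *For every dictionary and table, (8) has a feasible point with nonpositive objective. Any such point satisfies, for every target, every $\lambda\in(0,1]$ and every $j$,*

$$R(f_\beta)-R_j\le\frac1\lambda\sum_{i\ne j}\max_ke_{ik}\le\frac{(M-1)\,\varepsilon}{\lambda}. \tag{9}$$

By (4), $e_{ik}$ can be positive only if $R_k<R_i$. Each predictor is therefore charged once, for its worst pair with a better predictor.

### 4.2 EXISTENCE AND RISK CALCULATION

The risk bound follows directly from the constraints. The balance equations in (7) give $\sum_{i,k}x_{ik}(R_i-R_k)=\sum_i\beta_iR_i-R_j$ for the flow of $y^j$. If $\operatorname{cost}(y^j)\le V(\beta)$, then (3), (4) and $\lambda\le1$ yield

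$$R(f_\beta)-R_j\le\sum_{i,k}y^j_{ik}\,p_{ik}(R_i-R_k-c_{ik})\le\frac1\lambda\sum_{i,k}y^j_{ik}e_{ik}.$$

The budgets now give (9). It remains to find one $\beta$ that can be routed to every $j$ at cost at most $V(\beta)$.

**A relaxation.** Some mixtures cannot be routed to some vertices. We therefore let each $i\neq j$ discard mass $z_i\ge0$ at unit price $L>0$, adding $z_i$ to the left side of its balance equation. Let $\psi_j(\beta)$ be the least cost of such a relaxed routing to $j$. Discarding everything is feasible, so $\psi_j$ is finite. It is the value of a linear program with right side affine in $\beta$, so it is continuous. Choose $\beta$ satisfying (5). We claim that

$$\psi_j(\beta)\le\sum_i\beta_ic_{ij}\qquad\text{for every }j. \tag{10}$$

The right side is the cost of sending all mass directly to $j$, which the budgets may forbid.

**A random walk.** Fix $j$ and an optimal relaxed routing to $j$. Canceling flow around a directed cycle preserves feasibility and does not raise the cost, so we may assume that the flow is acyclic. Put $m_i=\beta_i+\sum_kx_{ki}$. Start a walk with law $\beta$. From $i\ne j$ it moves to $k$ with probability $x_{ik}/m_i$ and is discarded with probability $z_i/m_i$. It stops at $j$.

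By induction along a topological order, the walk visits $i$ with probability $m_i$ and uses $i\to k$ with probability $x_{ik}$. For $m_i>0$, let $h_i$ be the expected remaining cost from $i$, including discards, with $h_j=0$. Then $\psi_j(\beta)=\sum_{i:\beta_i>0}\beta_ih_i$. It suffices to show that $h_i\le c_{ij}$ whenever $\beta_i>0$ and $i\ne j$.

**Rerouting.** Fix such an $i$, and stop the walk at $i$ as well as at $j$. No arc flow increases, and the cost becomes $\psi_j(\beta)-m_ih_i$. Mass $m_i>0$ ends at $i$, and some mass $m'\le1-m_i$ ends at $j$. The budgets of both $i$ and $j$ are now unused.

If $m_i\le p_{ij}$, send the mass at $i$ along $i\to j$. This respects the budget of $i$ and gives a relaxed routing to $j$. Hence

$$\psi_j(\beta)\le\psi_j(\beta)-m_ih_i+m_ic_{ij}.$$

If $m_i>p_{ij}$, then $m'<p_{ji}$. Send the mass at $j$ along $j\to i$. This respects the budget of $j$ and gives a relaxed routing to $i$. The added cost is $m'c_{ji}\le p_{ji}p_{ij}D_{ij}\le m_ic_{ij}$. Since $\beta_i>0$, (5) gives

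$$\psi_j(\beta)\le\psi_i(\beta)\le\psi_j(\beta)-m_ih_i+m_ic_{ij}.$$

In both cases $h_i\le c_{ij}$, which proves (10).

**Removing the discards.** By (5), (10) and (6),

$$\max_j\psi_j(\beta)=\sum_j\beta_j\psi_j(\beta)\le V(\beta).$$

Each of the $M$ optimal relaxed routings thus has arc cost at most $V(\beta)$ and discards mass at most $\max_{i,k}D_{ik}/L$. The variables $(\beta,y^1,\dots,y^M)$ range over a compact set. Any limit point as $L\to\infty$ is feasible for (8) with $t=V(\beta)$. This completes the proof of Theorem 1. □

### 4.3 CONTRACTED PAIRS AND A SELF-CALIBRATED THRESHOLD

The second rule takes the table, a number $\alpha\in(0,1)$, and a symmetric nonnegative matrix $H$ with zero diagonal. With known distances we use $H=D$ and $\alpha=\lambda$. Put

$$v_{ij}=\alpha p_{ij}p_{ji}H_{ij}.$$

When $v_{ij}$ is small, the member with the larger weight can stand in for the other. When $v_{ij}$ is large, the pair error is small relative to the curvature. The rule separates these cases at a threshold chosen to match the dispersion of its own output.

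List the distinct values of the entries of $v$ as $0=\tau_0<\dots<\tau_T$, and set $\tau_{T+1}=\infty$. For $0\le t\le T$, let $G_t$ be the digraph with an arc $i\to j$ whenever $i\ne j$, $v_{ij}\le\tau_t$ and $p_{ij}\ge1/2$. Every finite loopless digraph has a *quasi-kernel*: a set containing no arc, from which every vertex can be reached by a directed path of length at most two (Chvátal & Lovász, 1974). Choose a quasi-kernel $K_t$ of $G_t$. Then choose $\beta^t\in\Delta_M$ supported on $K_t$ with

$$\sum_i\beta^t_ip_{ji}H_{ij}\le V_t:=\tfrac12(\beta^t)^\top H\beta^t\qquad(j\in K_t). \tag{11}$$

Such a vector exists by (5) on the simplex over $K_t$, because the $\beta^t$-average of the left sides equals $V_t$.

Put $u_t=(1-\alpha)V_t/4$, and take the first $t$ with $u_t\le\tau_{t+1}$.

- If $u_t\ge\tau_t$, return $\beta=\beta^t$.
- Otherwise $t\ge1$ and $u_t<\tau_t<u_{t-1}$. Return $\beta=\theta\beta^{t-1}+(1-\theta)\beta^t$, where $\theta u_{t-1}+(1-\theta)u_t=\tau_t$.

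**Theorem 2 (Constant-factor reduction).** *The following hold for every dictionary, table and target.*

1. *If $0<\lambda<1$, the rule with $H=D$ and $\alpha=\lambda$ satisfies*
$$R(f_\beta)-R_*\le\frac{4\varepsilon}{\lambda(1-\lambda)}.$$
*For $\lambda=1/2$, the bound is $16\varepsilon$.*
2. *Let $\lambda=1/2$. Let $\widehat d$ be symmetric and nonnegative with zero diagonal, and put $\ell=\max_{i,j}|\widehat d_{ij}-d_{ij}|$. The rule with $H_{ij}=\frac34\widehat d_{ij}^{\,2}$ and $\alpha=\frac34$ satisfies*
$$R(f_\beta)-R_*\le32\varepsilon+20\ell^2.$$

*The rule is given neither $\varepsilon$ nor $\ell$.*

Condition (11) is the VI of Anonymous (2026) on $K_t$, with comparisons $(p_{ji}-\frac12)H_{ij}$ and squared distances $H$. When $H$ is a squared Euclidean distance matrix, that paper's convex gap program solves it. Its distance repair can be applied to $\widehat d$ beforehand for this purpose. The risk bound does not require the repair.

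### 4.4 DETERMINISTIC RISK CALCULATION

Suppose that $\eta,\zeta\ge0$ satisfy, for all $i,j$,

$$p_{ij}(R_i-R_j)\le v_{ij}+\eta,\qquad H_{ij}\le D_{ij}+\zeta. \tag{12}$$

We show that

$$R(f_\beta)-R_*\le\frac{4\eta}{1-\alpha}+\frac\zeta2. \tag{13}$$

Let $\tau=\max\{u_t,\tau_t\}$ for the selected $t$. The output averages one or two vectors $\beta^s$. Each index $s$ used satisfies $\tau_s\le\tau\le\tau_{s+1}$, and the corresponding average of the $V_s$ is $4\tau/(1-\alpha)$.

Fix such an $s$. Along an arc $i\to j$ of $G_s$, (12) gives $R_i-R_j\le2(\tau+\eta)$. An oracle is at most two arcs from $K_s$, so some $k\in K_s$ has

$$R_k\le R_*+4(\tau+\eta). \tag{14}$$

Assume first that $\tau>0$. Any other $i\in K_s$ has $v_{ik}\ge\tau_{s+1}\ge\tau$, since $K_s$ contains no arc. In particular $p_{ik}>0$, and

$$R_i-R_k\le\frac{v_{ik}}{p_{ik}}\Big(1+\frac\eta\tau\Big)=\alpha\Big(1+\frac\eta\tau\Big)p_{ki}H_{ik}.$$

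Average over $i$ with weights $\beta^s$ and apply (11). Since $V(\beta^s)\ge V_s-\zeta/2$, (3) and (14) give

$$R(f_{\beta^s})-R_*\le4\tau+4\eta-(1-\alpha)V_s+\frac{\alpha\eta}\tau V_s+\frac\zeta2.$$

The right side is affine in $V_s$, and $R$ is convex. Averaging over $s$ therefore replaces $V_s$ by $4\tau/(1-\alpha)$. The reserved curvature cancels $4\tau$, leaving $4\eta+4\alpha\eta/(1-\alpha)+\zeta/2$. This is (13).

If $\tau=0$, then $t=0$ and $V_0=0$. Choose $i$ with $\beta^0_i>0$. Any other $j\in K_0$ would have $v_{ij}>0$, making the left side of (11) positive. Thus $K_0$ is a singleton, and (14) implies (13).

For part 1, (4) gives (12) with $\eta=\varepsilon/\lambda$ and $\zeta=0$. For part 2, Young's inequality gives

$$d_{ij}^2\le\tfrac98\widehat d_{ij}^{\,2}+9\ell^2,\qquad\widehat d_{ij}^{\,2}\le\tfrac43d_{ij}^2+4\ell^2.$$

Hence $\frac12D_{ij}\le\frac34H_{ij}+\frac92\ell^2$ and $H_{ij}\le D_{ij}+3\ell^2$. Since $p_{ij}p_{ji}\le1/4$, (12) holds with $\eta=2\varepsilon+\frac98\ell^2$ and $\zeta=3\ell^2$. The bound (13) becomes $32\varepsilon+19.5\ell^2$. This completes the proof of Theorem 2. □

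## 5 WHAT THE REDUCTIONS PERMIT

**Arbitrary experiments.** Consider any family of data laws, each with an associated target $\mu$, and a dictionary with known distances. Let $\mathfrak R_\delta(\mathcal F)$ be the infimum of the $r\ge0$ for which some mixture-valued estimator has regret at most $r$ with probability at least $1-\delta$ under every law.

**Corollary 3.** *With $\delta'=\delta/\binom M2$,*

$$\mathfrak R_\delta(\mathcal F)\le\min\Big\{(M-1)\max_{i<j}\mathfrak R_{\delta'}(\{f_i,f_j\}),\ \ 16\max_{i<j}\mathfrak R_{\delta'}\big(\{f^{1/2}_{ij},f^{1/2}_{ji}\}\big)\Big\}.$$

*Proof.* Run nearly optimal pair estimators on the same data, take a union bound, and apply Theorem 1 or 2. Both rules are specified by semialgebraic conditions, so their outputs can be chosen measurably. □

No independence, moment or overlap assumption enters. Because the rules take no accuracy or confidence parameter, they also transfer entire tails. Under each law, the rule for $\lambda=1/2$ satisfies

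$$\mathbb P\{R(f_\beta)-R_*>16r\}\le\sum_{i<j}\mathbb P\{\max(e_{ij},e_{ji})>r\}\qquad\text{for all }r\ge0.$$

The case $r=0$ transfers guarantees of zero excess risk, of the kind studied by Høgsgaard et al. (2026).

**Covariate shift.** Theorem 1 of Anonymous (2026) gives regret $O(B^2\max\{1,\Gamma_{\mathcal F}\}\log(M/\delta)/n)$ from $n$ source labels, where $B$ bounds the predictions and $B^2$ bounds the conditional second moment of the response. Equation (13) there gives distance estimates with $\ell^2$ of the same order. Contraction preserves the prediction bound and the overlap coefficient of a pair. Part 2 of Theorem 2 therefore recovers the rate for all $M$ from the case $M=2$, with a larger constant. Any improved two-predictor method can be substituted without further analysis.

**Pairwise dominance.** Fix any set of targets, such as those compatible with the source law when overlap fails. Suppose that each pair has a mixture no worse than both of its members at every target in the set. Theorem 1 with $\varepsilon=0$ gives one mixture that is no worse than the whole dictionary at every target.

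Convexity of the loss alone does not imply this. Take absolute loss, three equally likely inputs, and $f_i=\mathbf 1_{\{i\}}$. Under law $j$, let the response be uniform on $\{1/2,1\}$ at input $j$ and on $\{0,1\}$ elsewhere. The regret of $f_\beta$ is then $\frac13(\frac12-\beta_j)_+$. Every midpoint is no worse than both of its endpoints under all three laws. Yet every mixture has regret at least $1/18$ under one of them.

## 6 WORST-CASE LOWER BOUNDS

All lower bounds use a central predictor surrounded by $M-1$ orthogonal alternatives. Each pair aggregate hedges slightly from the center toward one alternative. An aggregate of the dictionary must make all of these hedges, and it pays for all of them when the center is best.

**Theorem 4 (Price of a reduction).** *For every $M\ge2$ and $0<\lambda<1$,*

$$C(M,1)\ge M-1,\qquad C(M,\lambda)\ge\frac1{6\lambda}\min\Big\{M-1,\frac1{1-\lambda}\Big\}.$$

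*The bounds also hold for the expected regret of randomized reductions.*

Together with Theorems 1 and 2, this proves (2). The hard tables can be produced by a valid routine in a standard model.

**Proposition 5 (Gaussian regression).** *Observe $Z\sim N(\mu,\sigma^2I)$ in $\mathbb R^{M-1}$. For $0<\delta<1$, put $\kappa^2=2\sigma^2\log(M^2/\delta)$, and assume $12(M-1)\kappa\le1$. There are a dictionary and a routine for its original pairs with the following properties.*

1. *For every $\mu$, we have $\varepsilon\le192\kappa^2$ with probability at least $1-\delta$.*
2. *Every deterministic reduction has, for some $\mu$, regret at least $2(M-1)\kappa^2$ with probability at least $1-\delta$.*

For $\sigma^2=1/n$, the pair regrets have the usual order $\log(M/\delta)/n$, while every reduction incurs order $M\log(M/\delta)/n$. In that example an estimator could do better by returning to the data. In general even this does not help.

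**Proposition 6 (Minimax sharpness).** *For every $n\ge1$, $0<\delta<1/M$ and $0<C<M-1$, there is a bounded regression model under covariate shift, with known input laws and $\Gamma_{\mathcal F}<\infty$, in which*

$$\mathfrak R_\delta(\mathcal F)>C\max_{i<j}\mathfrak R_0(\{f_i,f_j\}).$$

Nor can the linear loss be avoided by querying triples or other subsets of bounded size.

**Proposition 7 (Larger subsets).** *Let $2\le k\le M$. A reduction that receives a mixture with regret at most $\varepsilon$ for each subdictionary of size at most $k$ cannot guarantee regret $C\varepsilon$ for any $C<(M-1)/(k-1)$.*

Appendix A proves all four statements.

## 7 CONCLUSION AND LIMITATIONS

Aggregates of the original pairs determine an aggregate of the dictionary at a price of exactly $M-1$. Aggregates of half-length pairs do so at a price of at most $16$. Given the distances, squared-loss aggregation thus reduces to the two-predictor problem, up to a constant and a union bound.

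For $\lambda<1$, our upper and lower bounds differ by a factor of at most $24$, and we do not claim that $16$ is optimal. Theorem 1 needs exact distances. Both rules query every pair, and they transfer tail bounds rather than bounds in expectation alone. We have not determined whether the factor in Proposition 7 is attained for $2<k<M$. The results are theoretical, and we report no experiments.

## REFERENCES

M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2016.

Anonymous. Robust Q-aggregation under covariate shift with pairwise overlap. Submission to ICLR 2027, 2026.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems*, 2007.

A. Beygelzimer, J. Langford, and P. Ravikumar. Error-correcting tournaments. In *Algorithmic Learning Theory*, 2009.

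V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, p. 175. Springer, 1974.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*, 40(3):1878–1905, 2012.

A. Goldenshluger. A universal procedure for aggregating estimators. *The Annals of Statistics*, 37(1), 2009.

T. Hastie and R. Tibshirani. Classification by pairwise coupling. *The Annals of Statistics*, 26(2), 1998.

M. M. Høgsgaard, P. Rebeschini, and T. Wegel. Reconciling universal and uniform learning with Q-aggregation. arXiv:2609.05041, 2026.

A. Juditsky and A. Nemirovski. Aggregating estimates by convex optimization. arXiv:2107.07836, 2021.

D. Kempe. An analysis framework for metric voting based on LP duality. In *AAAI Conference on Artificial Intelligence*, 2020.

G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *The Annals of Statistics*, 42(1):211–224, 2014.

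J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 4(3):253–292, 2022.

A. B. Tsybakov. Optimal rates of aggregation. In *Learning Theory and Kernel Machines*. Springer, 2003.

## A COMPLETE LOWER-BOUND PROOFS

### A.1 A COMMON CONSTRUCTION

Put $N=M-1$. Take $f_0=0$ and orthonormal $f_1,\dots,f_N$. For $\rho\in\mathbb R^N$, the target $\mu=\frac12\sum_k(1-\rho_k)f_k$ gives

$$R(g)-R_0=\|g\|^2-\sum_k(1-\rho_k)\langle g,f_k\rangle,\qquad R_k-R_0=\rho_k. \tag{15}$$

Given $a,a',b\ge0$, define $M$ targets. Target $0$ has $\rho_k=a$ for all $k$. Target $j\ge1$ has $\rho_j=-b$ and $\rho_k=a'$ for $k\ne j$. Then $f_j$ is an oracle at target $j$, for $0\le j\le N$.

For any predictor $g$, put $S=\sum_k\langle g,f_k\rangle$, so that $\|g\|^2\ge S^2/N$. Let $E_0$ be its regret at target $0$, and let $\overline E$ be its average regret at the other targets. By (15),

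$$E_0=\|g\|^2+(a-1)S,\qquad\overline E=\|g\|^2+b-wS,\qquad w=1-a'+\frac{a'+b}N. \tag{16}$$

For $0<q\le1$, the *star table* has $p_{k0}=q$ and $p_{jk}=1/2$ for $j,k\ge1$. By (4),

$$\frac{e_{k0}}\lambda=q\{\rho_k-\lambda(1-q)\},\qquad\frac{e_{0k}}\lambda=(1-q)(-\rho_k-\lambda q),\qquad\frac{e_{jk}}\lambda=\frac{\rho_j-\rho_k-\lambda}2\quad(j\ne k). \tag{17}$$

### A.2 PROOF OF THEOREM 4

Let $0<\lambda\le1$ and $\nu=1-\lambda$. Fix $A>0$ with $\nu A<1$. For small $\eta>0$, set

$$q=A\eta,\qquad a'=\lambda(1-q),\qquad a=a'+1/A,\qquad b=\lambda q+\eta.$$

At all $M$ targets, $-b\le\rho_k\le a$ and $|\rho_j-\rho_k|\le a'+b=\lambda+\eta$. Thus (17) gives $\varepsilon\le\lambda\eta$.

For small $\eta$, both $u=a-1$ and $w$ are positive, and $u+w=1/A+(\lambda+\eta)/N$. Eliminating $S$ from (16) shows that every $g$ satisfies

$$\frac{wE_0+u\overline E}{u+w}\ge\frac{ub}{u+w}=\eta\,\frac{(1+\lambda A)(1-\nu A-\lambda A^2\eta)}{1+(\lambda+\eta)A/N}. \tag{18}$$

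The left side is an average regret under a fixed prior, and the reduction receives the same input at every target. The bound therefore covers randomized outputs. Letting $\eta\to0$ gives

$$\lambda\,C(M,\lambda)\ge\frac{(1+\lambda A)(1-\nu A)}{1+\lambda A/N}.$$

For $\lambda=1$, the right side tends to $N$ as $A\to\infty$. For $\lambda<1$, take $A=\frac12\min\{N,1/\nu\}$. Then $1-\nu A\ge1/2$, $1+\lambda A=A+1-\nu A\ge A$, and the denominator is at most $3/2$. The right side is at least $A/3$. □

### A.3 PROOF OF PROPOSITION 5

Use $\lambda=1$ and the star table with $q=12\kappa$, so that $Nq\le1$. For a pair $(i,j)$, compute $T_{ij}=\|f_i-Z\|^2-\|f_j-Z\|^2$. The routine returns the star-table weight if, by (4), that weight has pair regret at most $192\kappa^2$ for every risk difference within $2\kappa d_{ij}$ of $T_{ij}$. Otherwise it returns the least-squares point of the segment.

By the Gaussian tail bound and a union bound, with probability at least $1-\delta$ all pairs satisfy $|T_{ij}-(R_i-R_j)|\le2\kappa d_{ij}$. On this event the first branch has regret at most $192\kappa^2$. The second has regret at most $\kappa^2$ by Appendix B. This proves part 1.

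For part 2, take $a=1$, $a'=1-q$ and $b=q/2$. On the same event, every risk difference considered by the routine is within $4\kappa d_{ij}$ of the truth. At each of the $M$ targets, the corresponding values in (17) are at most

$$q(q+4\kappa)=192\kappa^2,\qquad(1-q)(4\kappa-q/2)\le0,\qquad\tfrac12(4\sqrt2\,\kappa-q/2)\le0.$$

The routine therefore returns the star table, and the reduction returns one fixed $g$.

Here $0<w\le2/N$. If $S\le Nq/8$, then (16) gives $\overline E\ge q/4\ge Nq^2/4$. Otherwise $E_0\ge S^2/N\ge Nq^2/64$. In either case, $g$ has regret at least $Nq^2/64>2N\kappa^2$ at some target. □

### A.4 PROOF OF PROPOSITION 6

Fix $C<C'<N$. By (18) with $\lambda=1$, choose $A$ and $\eta$ so that every predictor has regret greater than $C'\eta$ at one of the $M$ targets.

Let the input space be $\{0,\dots,N\}$, let $Q$ be uniform on $\{1,\dots,N\}$, and put $f_k=\sqrt N\,\mathbf 1_{\{k\}}$ for $k\ge1$. The source law gives mass $1-\pi$ to input $0$ and mass $\pi/N$ to each other input. The density ratio on the disagreement set is $1/\pi$, so $\Gamma_{\mathcal F}=1/\pi$. Let $Y=\mu(X)$, where $\mu$ is one of the $M$ targets.

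The star table uses no data and shows that $\mathfrak R_0(\{f_i,f_j\})\le\eta$ for every pair. With probability $(1-\pi)^n$, all observations equal $(0,0)$, whatever the target. Any estimator, possibly randomized, therefore has regret greater than $C'\eta$ with probability at least $(1-\pi)^n/M$ at some target. For small $\pi$ this probability exceeds $\delta$, so $\mathfrak R_\delta(\mathcal F)\ge C'\eta>C\eta$. □

### A.5 PROOF OF PROPOSITION 7

Take $a=1$, $a'=1-q$ and $b=q$, with $0<q<1/N$. For $I\subseteq\{1,\dots,N\}$, assign the mixture $q\sum_{i\in I}f_i$ to the subdictionary indexed by $\{0\}\cup I$. By (15), its regret within that subdictionary is $|I|q^2$ at target $0$ and zero at the other targets.

To a subdictionary indexed by a nonempty $I$, assign the uniform mixture. Its regret is zero at the targets $j\in I$, by (15). At the remaining targets all members have equal risk, so its regret is nonpositive. The same answers thus have regret at most $(k-1)q^2$ at every target.

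For any $g$, (16) gives $E_0\ge S^2/N$ and $\overline E\ge(1-S)(q-S/N)$. Fix $0<\theta<1$. If $S\ge\theta Nq$, then $E_0\ge\theta^2Nq^2$. Otherwise $\overline E\ge(1-Nq)(1-\theta)q$, which exceeds $Nq^2$ for small $q$. The price is therefore at least $\theta^2N/(k-1)$. Letting $\theta\to1$ completes the proof. □

## B FROM RISK ESTIMATES TO PAIR WEIGHTS

Suppose that $|T_{ij}-(R_i-R_j)|\le a\,d_{ij}$. On the segment between $f_i$ and $f_j$, define $\widetilde R$, up to an irrelevant constant, by substituting $T_{ij}$ for $R_i-R_j$ in (3). Then $\widetilde R-R$ is affine, with slope at most $a$ in absolute value per unit length.

Let $\widehat g$ minimize $\widetilde R$ on any closed subsegment. Strong convexity gives $\widetilde R(g)\ge\widetilde R(\widehat g)+\|g-\widehat g\|^2$ for every $g$ in that subsegment. Consequently,

$$R(\widehat g)-R(g)\le a\|g-\widehat g\|-\|g-\widehat g\|^2\le a^2/4.$$

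Taking $g$ to be either endpoint bounds the pair regret by $a^2/4$, for every contraction factor.
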